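# Distributed partial state estimation for linear time-varying systems without connectivity assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper treats distributed partial state estimation for linear time-varying systems over directed, time-varying graphs, with no connectivity, balance or dwell-time condition. The estimators have the diffusively coupled form of Jaiswal, Berger and Tomar, with locally bounded time-varying coefficients computed from the plant model and the whole graph. The links are noise-free and every node knows the input. Necessary and sufficient conditions are proved for asymptotic convergence, and for meeting prescribed continuous error bounds under disturbances up to any factor $1+\varepsilon$. With $n$ states and $l$ nodes, local order $n$ suffices for the first task. For the second, order $n2^{l-1}$ suffices whenever any scheme respecting the graph meets the bounds, even a nonlinear one with unlimited memory. For unweighted graphs that switch on a known uniform time grid, the second design does not use the future of the graph. No linear design with this property and smaller order is near-optimal for every plant and every $\varepsilon$.

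## 1 Introduction

When a plant is monitored from several sites, the measurements at one site rarely determine the quantities needed there. A distributed estimator places a dynamical system at each site and lets neighbors exchange their states. It achieves omniscience asymptotically if all local errors tend to zero. In practice, links come and go and the data are noisy. One therefore also wants to know what accuracy the network permits, and whether a finite-dimensional estimator can deliver it.

Most of the literature concerns the full state. For linear time-invariant (LTI) plants on fixed digraphs, Park and Martins [1] characterized existence through detectability of the source components. Mitra et al. [2] treated discrete-time LTI plants on time-varying graphs by tracking the age of information. Koo et al. [3] characterized the stability of a standard observer on switching networks under a commutativity hypothesis. On fixed connected graphs, Battilotti et al. [4] approached the centralized Kalman–Bucy filter by high-gain consensus, and Perez-Salesa et al. [5] studied the same question for time-varying plants. Gattami and Mitter [6] studied optimal estimation under fixed, partially nested information patterns. Govaers and Koch [7] recovered the exact Kalman estimate at a fusion center at arbitrary times, provided that all sensors report.

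Less is known when only a functional of the state is required. Mitra and Sundaram [8] gave sufficient conditions for discrete-time LTI plants. Jaiswal, Berger and Tomar [9] proved that a distributed partial state estimator exists if, and only if, the system is jointly partially detectable. Their theorem concerns an undisturbed LTI plant, one functional common to all nodes, and a fixed graph that is balanced and strongly connected.

The present paper removes these restrictions and determines the attainable error. We consider, for $t\ge0$ and $i\in\mathbf N=\{1,\dots,l\}$,

$$\dot x=Ax+Bu+Gd,\qquad y_i=C_ix+D_iu+v_i,\qquad z_i=K_ix. \tag{1}$$

Here $x(t)\in\mathbb R^n$, the input $u\in L^1_{loc}$ is known to all nodes, and $d,v_i\in L^2_{loc}$ are unknown disturbances. All matrices may depend on time, and the $K_i$ are continuous. The estimators have the form used in [9],

$$\dot w_i=N_iw_i+H_iu+L_iy_i+\gamma M_i\sum_{j=1}^l\gamma_{ij}(w_j-w_i),\qquad \hat z_i=R_iw_i, \tag{2}$$

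where $\gamma_{ij}(t)\ge 0$ is the weight of the link from $j$ to $i$. The coefficients may vary in time and depend on the whole plant and graph. The contributions are as follows.

1. A necessary and sufficient condition for asymptotic omniscience is given. Order $n$ and any constant $\gamma>0$ suffice, and time-invariant data give a time-invariant estimator. This contains the main theorem of [9] (Theorem 8).
2. An estimator (2) of order $n2^{l-1}$ is constructed that meets, up to a factor $1+\varepsilon$, any given continuous error bounds that some scheme respecting the graph can meet. This is the main result (Theorems 12 and 13).
3. The order $n2^{l-1}$ is shown to be minimal, for a suitable LTI plant and small $\varepsilon$, among linear designs that do not use the future of the graph. For a time-varying plant with three states, such designs need order exponential in $l$ merely to have a finite error gain (Theorems 16 and 17).

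Several ingredients come from earlier work. Theorem 8 combines consensus on information matrices [10] with estimation of the initial state as a parameter [11]. Splitting a Kalman estimate into additive local shares is due to Speyer [12]; see also [7]. Riccati equations indexed by sets of nodes were used by Lamperski and Lessard [13] for control with a fixed delay pattern, and our coupled equations are of the type known from Markov jump systems [14]. Definition 5 is a network version of the functional detectability estimate of Muntwiler et al. [15]. To our knowledge, the resulting estimator, its near-optimality on arbitrary graphs and the order bounds are new.

Section 2 collects preliminaries. Section 3 solves a centralized problem that serves as the benchmark. Sections 4 and 5 contain the distributed designs, and Section 6 the lower bounds. Section 7 gives an example and Section 8 concludes.

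All coefficients, gains and link weights are measurable and locally bounded, and differential relations hold almost everywhere. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $X^\dagger$ for the Moore–Penrose inverse. Symmetric matrices are ordered by semidefiniteness. For $S\subseteq\mathbf N$, the matrix $C_S$ stacks the $C_j$ with $j\in S$, and $S\cup j$ means $S\cup\{j\}$.

## 2 Preliminaries

Let $\gamma_{ii}=0$, and define the Laplacian by $(\mathcal L\xi)_i=\sum_j\gamma_{ij}(\xi_i-\xi_j)$. The graph is *$\delta$-switching* if its weights lie in $\{0,1\}$ and are constant on each interval $[k\delta,(k+1)\delta)$.

A *journey* from $(j,s)$ to $(i,t)$ consists of nodes $j=k_0,\dots,k_p=i$ and times $s\le a_1<b_1\le a_2<\dots<b_p\le t$ such that each *hop* has positive *mass* $\int_{a_h}^{b_h}\gamma_{k_hk_{h-1}}$. We allow $p=0$ when $i=j$ and $s\le t$. If a journey exists, we write $(j,s)\leadsto(i,t)$. With $\sup\emptyset=0$, put

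$$\tau_{ij}(t)=\sup\{s\in[0,t]:(j,s)\leadsto(i,t)\},\qquad \tau_i(t)=(\tau_{ij}(t))_{j\in\mathbf N}.$$

A *linear estimator* is a system

$$\dot w_i=\sum_jF_{ij}w_j+H_iu+L_iy_i,\qquad \hat z_i=R_iw_i, \tag{3}$$

in which $F_{ij}(t)=0$ whenever $i\ne j$ and $\gamma_{ij}(t)=0$. This class includes (2).

A *design* assigns a linear estimator, with fixed local dimensions, to each graph of a family. It is *nonanticipative* if graphs that agree on $[0,t)$ receive coefficients that agree on $[0,t)$.

**Proposition 1.** *The block $\Psi_{ij}(t,s)$, $s\le t$, of the transition matrix of (3) vanishes unless $(j,s)\leadsto(i,t)$. For $F=-\gamma\mathcal L$ with constant $\gamma>0$, the transition matrix is row-stochastic, and $\Psi_{ij}(t,s)>0$ exactly when $(j,s)\leadsto(i,t)$.*

**Proof.** Remove the diagonal blocks by variation of constants and expand in a Peano–Baker series. Then $\Psi_{ij}(t,s)$ is a sum, over walks $j=k_0,\dots,k_p=i$, of integrals over $s<r_1<\dots<r_p<t$. Each integrand vanishes where $\prod_h\gamma_{k_hk_{h-1}}(r_h)=0$, and in the Laplacian case it is positive elsewhere.

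The domain of integration is a countable union of products of ordered intervals. Hence the product is positive on a set of positive measure exactly when a journey follows the walk. The row sums equal one because $\mathcal L\mathbf 1=0$. ∎

Fix a continuous weight $\omega(t)>0$. For $S\subseteq\mathbf N$, define

$$Q=\omega^{-1}GG^\top,\qquad W_j=\omega C_j^\top C_j,\qquad W_S=\sum_{j\in S}W_j,$$

$$\mathcal R_S(X)=AX+XA^\top+Q-XW_SX.$$

We use the following standard fact.

**Proposition 2** (see [16]). *If $Q,W\ge0$ and $X(0)>0$, then $\dot X=AX+XA^\top+Q-XWX$ has a unique solution on $[0,\infty)$, and this solution is positive definite.*

For a gain $\gamma(t)\ge0$ and a family $(X_S)$ indexed by nonempty sets, put

$$a_{Sj}=\gamma\sum_{i\in S}\gamma_{ij},\qquad a_S=\sum_{j\notin S}a_{Sj},\qquad (\Delta X)_S=\sum_{j\notin S}a_{Sj}(X_{S\cup j}-X_S).$$

**Lemma 3.** *Let $S$ range over a family of nonempty sets that is closed under taking supersets. Let $X_S,Y_S$ be symmetric and absolutely continuous on $[s,t]$, with $X_S(s)\ge Y_S(s)$ and*

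$$\dot X_S-\mathcal R_S(X_S)-(\Delta X)_S\ \ge\ \dot Y_S-\mathcal R_S(Y_S)-(\Delta Y)_S .$$

*Then $X_S\ge Y_S$ on $[s,t]$. The same holds for scalar families with the terms $\mathcal R_S$ omitted.*

**Proof.** Put $Z_S=X_S-Y_S$ and $F=A-\frac12(X_S+Y_S)W_S-\frac12a_SI$. Then

$$\dot Z_S\ge FZ_S+Z_SF^\top+\sum_{j\notin S}a_{Sj}Z_{S\cup j}.$$

Variation of constants and descending induction on $|S|$ give $Z_S\ge0$. The scalar statement is the case $n=1$, $A=Q=W_S=0$. ∎

## 3 Partial state estimation from the accessible measurements

A *scheme* is any family of maps that compute $\hat z_i(t)$ from $u|_{[0,t]}$ and the accessible measurements $y_j|_{[0,\tau_{ij}(t)]}$, $j\in\mathbf N$. Neither linearity nor finite memory is required. By Proposition 1, every linear estimator started at $w(0)=0$ is a scheme.

We measure the uncertainty by

$$E(t)=|x(0)|^2+\int_0^t\omega\Big(|d|^2+\sum_j|v_j|^2\Big).$$

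For $\tau\in[0,\infty]^l$, let $S_\tau(t)=\{j:t<\tau_j\}$. The Kalman–Bucy filter that uses $y_j$ until time $\tau_j$ is

$$\begin{aligned}\dot P^\tau&=\mathcal R_{S_\tau}(P^\tau),& P^\tau(0)&=I,\\ \dot{\hat x}&=(A-P^\tau W_{S_\tau})\hat x+Bu+\omega P^\tau\sum_{j\in S_\tau}C_j^\top(y_j-D_ju),&\hat x(0)&=0.\end{aligned} \tag{4}$$

We write $P^0$ when all $\tau_j=0$, and $P^\infty$ when all $\tau_j=\infty$. For solutions of $\dot x=Ax+Gd$, put

$$J_t^\tau=|x(0)|^2+\int_0^t\big(\omega|d|^2+x^\top W_{S_\tau}x\big).$$

The next lemma is the classical deterministic interpretation of the filter [17]. We give the proof because its main identity is needed again.

**Lemma 4.**

1. *The error $e=x-\hat x$ of (4) satisfies $e^\top(P^\tau)^{-1}e\le E$.*
2. *$\{x(t):J^\tau_t\le1\}=\{\xi:\xi^\top P^\tau(t)^{-1}\xi\le1\}$.*
3. *If $J_t^\tau\le cJ_t^\sigma$ for all solutions, then $P^\sigma(t)\le cP^\tau(t)$. In particular, $P^\infty\le P^\tau\le P^0$.*

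**Proof.** For $P>0$, let $p=P^{-1}e$ and

$$f_S(P,e)=(A-PW_S)e+Gd-\omega P\sum_{j\in S}C_j^\top v_j.$$

Expanding both sides shows that

$$\begin{aligned}2p^\top f_S(P,e)-p^\top\mathcal R_S(P)p={}&\omega|d|^2-\omega|d-\omega^{-1}G^\top p|^2\\&+\omega\sum_{j\in S}\big(|v_j|^2-|v_j+C_je|^2\big).\end{aligned} \tag{5}$$

For $S=S_\tau$ and $P=P^\tau$, the left side is the derivative of $e^\top P^{-1}e$. This proves statement 1.

Now take $u=0$ and $v_j=-C_jx$ for $j\in S_\tau$. Then $e=x$, and (5) gives $x(t)^\top P^\tau(t)^{-1}x(t)\le J_t^\tau$. Equality holds under the feedback $d=\omega^{-1}G^\top(P^\tau)^{-1}x$, with which every terminal state is attained. This proves statement 2. Statement 3 follows by inclusion of the ellipsoids. ∎

Let $\beta_1,\dots,\beta_l$ be positive continuous functions on $[0,\infty)$.

**Definition 5.** System (1) is *jointly partially detectable over the graph with bounds $\beta_i$* if the following holds for all $i$ and $t$. Every solution with $u=0$ and with $y_j=0$ on $[0,\tau_{ij}(t)]$ for all $j$ satisfies $|z_i(t)|^2\le\beta_i(t)E(t)$.

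For example, $\omega=1$ and constant $\beta_i$ describe a finite energy-to-peak gain. The choice $\omega=e^{2\alpha t}$, $\beta_i=ce^{-2\alpha t}$ describes robust exponential decay at rate $\alpha$. Define

$$\pi_i(t)=\big\|K_i(t)P^{\tau_i(t)}(t)K_i(t)^\top\big\| .$$

**Theorem 6.** *The following statements are equivalent.*

1. *System (1) is jointly partially detectable over the graph with bounds $\beta_i$.*
2. *$\pi_i(t)\le\beta_i(t)$ for all $i$ and $t$.*
3. *Some scheme satisfies $|\hat z_i-z_i|^2\le\beta_iE$ for all $i$ and all solutions.*

**Proof.** 1 ⇒ 2: Given $x(0)$ and $d$, take $u=0$, and let $v_j=-C_jx$ until time $\tau_{ij}(t)$ and $v_j=0$ afterwards. Then $E(t)=J_t^{\tau_i(t)}$, and Lemma 4(2) applies.

2 ⇒ 3: For each $(i,t)$, run (4) with $\tau=\tau_i(t)$ and output $K_i(t)\hat x(t)$. Use Lemma 4(1) and the inequality $|Ke|^2\le\|KPK^\top\|\,e^\top P^{-1}e$.

3 ⇒ 1: The bound for the zero solution forces the scheme to return zero on zero data. ∎

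Thus $\pi_i(t)$ is the least possible error bound. The scheme in the proof, however, stores and relays entire measurement histories.

## 4 Distributed partial state estimation without disturbances

In this section $d=0$ and $v_i=0$, and $\omega$ is a design parameter. A link $j\to i$ is *persistent* if $\int_s^\infty\gamma_{ij}>0$ for every $s$. Let $\mathbf A_i$ consist of $i$ and all nodes from which a path of persistent links leads to $i$.

**Definition 7.** The pair $(A,C)$ is *partially detectable with respect to $K$* if $K(t)x(t)\to0$ for each solution of $\dot x=Ax$ such that $Cx=0$ on some half-line $[s,\infty)$. Estimator (2) *achieves omniscience asymptotically* if $\hat z_i(t)-z_i(t)\to0$ for all $i$, $u$, $x(0)$ and $w(0)$.

For constant matrices this is the detectability notion of [9], by analyticity. By [9, Section 3], it is then equivalent to

$$\operatorname{rank}\begin{bmatrix}\mathcal D_\lambda\\K\end{bmatrix}=\operatorname{rank}\mathcal D_\lambda\qquad\text{whenever }\operatorname{Re}\lambda\ge0,$$

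where $\mathcal D_\lambda$ stacks $C(\lambda I-A)^k$ for $0\le k<n$ and $(\lambda I-A)^n$.

**Theorem 8.** *An estimator (2) that achieves omniscience asymptotically exists if, and only if, $(A,C_{\mathbf A_i})$ is partially detectable with respect to $K_i$ for every $i$. It can then be chosen of local order $n$, for any prescribed constant $\gamma>0$. If the plant and the graph are time-invariant, its coefficients can also be chosen constant.*

**Proof.** (⇒): Let $u=0$, and let $C_{\mathbf A_i}x=0$ on $[s,\infty)$. Enlarge $s$ so that all nonpersistent weights vanish almost everywhere after $s$. Choose the estimator solution with $w(s)=0$. After time $s$, the nodes of $\mathbf A_i$ form a closed homogeneous system. Hence $\hat z_i=0$ there, and omniscience gives $K_ix\to0$.

(⇐): We proceed in three steps.

**Step 1: the estimator.** Let $\dot\Phi=A\Phi$ with $\Phi(0)=I$, and let $\Psi$ be the transition matrix of $-\gamma\mathcal L$. The matrices

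$$\Gamma_i(t)=I+\sum_j\int_0^t\Psi_{ij}(t,s)\,(\Phi^\top W_j\Phi)(s)\,ds$$

satisfy $\dot\Gamma_i=\Phi^\top W_i\Phi+\gamma\sum_j\gamma_{ij}(\Gamma_j-\Gamma_i)$. Take

$$\dot w_i=\Gamma_i\Phi^{-1}Bu+\omega\Phi^\top C_i^\top(y_i-D_iu)+\gamma\sum_j\gamma_{ij}(w_j-w_i),\qquad \hat z_i=K_i\Phi\Gamma_i^{-1}w_i.$$

Then $e_i=w_i-\Gamma_i\Phi^{-1}x$ obeys $\dot e_i=\gamma\sum_j\gamma_{ij}(e_j-e_i)$, so it is bounded. Moreover, $\hat z_i-z_i=K_i\Phi\xi$ with $\xi=\Gamma_i^{-1}e_i$, and $\xi^\top\Gamma_i\xi\le|e_i|^2$. It therefore suffices to choose $\omega$ such that

$$\sup\{|K_i(t)\Phi(t)\xi|:\xi^\top\Gamma_i(t)\xi\le1\}\to0. \tag{6}$$

**Step 2: the weight.** Fix $i$. Let $\mathcal U$ be the space of all $\xi$ for which $C_{\mathbf A_i}\Phi\xi$ vanishes on a half-line. By hypothesis, $\|K_i\Phi(t)|_{\mathcal U}\|\to0$.

By finite dimensionality, one half-line $[r_0,\infty)$ serves for all of $\mathcal U$. For $r\ge r_0$, the kernel of the form $\int_r^{r'}|C_{\mathbf A_i}\Phi\xi|^2$ decreases to $\mathcal U$ as $r'$ grows, and thus equals $\mathcal U$ for large $r'$. Choose $r_k\uparrow\infty$ such that the kernel is $\mathcal U$ for each interval $[r_k,r_{k+1}]$. By persistence, choose $\theta_k\uparrow\infty$ with $(j,r_{k+1})\leadsto(i,\theta_k)$ for all $j\in\mathbf A_i$.

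For these $j$, Proposition 1 shows that $\Psi_{ij}$ has a positive minimum on $[\theta_k,\theta_{k+1}]\times[r_k,r_{k+1}]$. Hence there are constants $c_k>0$, independent of $\omega$, such that

$$\xi^\top\Gamma_i(t)\xi\ge|\xi|^2+c_k\Big(\min_{[r_k,r_{k+1}]}\omega\Big)|\xi_\perp|^2,\qquad t\in[\theta_k,\theta_{k+1}].$$

Here $\xi_\perp$ is the component of $\xi$ orthogonal to $\mathcal U$. Require

$$\omega\ge c_k^{-1}(k+1)^2\max_{[0,\theta_{k+1}]}\|K_i\Phi\|^2\quad\text{on }[r_k,r_{k+1}].$$

These requirements, taken over all $i$ and $k$, are locally finite, so a continuous $\omega>0$ meets them. On $[\theta_k,\theta_{k+1}]$, the supremum in (6) is then at most $\|K_i\Phi(t)|_{\mathcal U}\|+1/(k+1)$.

**Step 3: time-invariant data.** Choose coordinates in which $A=\operatorname{diag}(A_-,A_+)$, where $A_-$ is Hurwitz and $A_+$ has its spectrum in the closed right half-plane. Partition $x,B,C_i,K_i$ accordingly. With $\tilde A=A_++I$, now define

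$$\Gamma_i=\sum_j\int_0^\infty[e^{-\gamma\mathcal Ls}]_{ij}\,e^{-\tilde A^\top s}C_{j+}^\top C_{j+}e^{-\tilde As}\,ds.$$

Integrating the derivative of the integrand gives

$$\tilde A^\top\Gamma_i+\Gamma_i\tilde A=C_{i+}^\top C_{i+}+\gamma\sum_j\gamma_{ij}(\Gamma_j-\Gamma_i).$$

Take

$$\begin{aligned}\dot w_i^-&=A_-w_i^-+B_-u,\\ \dot w_i^+&=-(A_+^\top+2I)w_i^++\Gamma_iB_+u+C_{i+}^\top(y_i-D_iu-C_{i-}w_i^-)+\gamma\sum_j\gamma_{ij}(w_j^+-w_i^+),\\ \hat z_i&=K_{i-}w_i^-+K_{i+}\Gamma_i^\dagger w_i^+.\end{aligned}$$

The errors $w_i^--x_-$ and $w_i^+-\Gamma_ix_+$ obey a homogeneous block triangular system. Its diagonal blocks are $I\otimes A_-$ and $-I\otimes(A_+^\top+2I)-\gamma\mathcal L\otimes I$. Both are Hurwitz, because the eigenvalues of $\mathcal L$ have nonnegative real parts by Geršgorin's theorem.

If $\Gamma_i\xi=0$, then $C_{j+}e^{A_+t}\xi\equiv0$ for all $j\in\mathbf A_i$, so $K_{i+}e^{A_+t}\xi\to0$. An exponential polynomial whose exponents have nonnegative real parts tends to zero only if it is identically zero. Thus $K_{i+}\xi=0$. It follows that $K_{i+}\Gamma_i^\dagger\Gamma_i=K_{i+}$, and hence $\hat z_i-z_i\to0$. ∎

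**Remark 9.** Under the assumptions of [9], we have $\mathbf A_i=\mathbf N$ and $K_i=K$. Theorem 8 then gives the main theorem of that paper.

## 5 Distributed partial state estimation with prescribed error bounds

We return to the disturbed system with a given weight $\omega$. The idea is to keep an estimate $\hat x_S$ for every nonempty set $S$ of nodes, representing what these nodes know together. This estimate is stored as a sum of shares, one at each member of $S$.

The gains come from the equations

$$\dot P_S=\mathcal R_S(P_S)+(\Delta P)_S,\qquad P_S(0)=I,\qquad \emptyset\ne S\subseteq\mathbf N. \tag{7}$$

By descending induction on $|S|$, these have global positive definite solutions. Indeed, Proposition 2 applies with $A-\frac12a_SI$ and $Q+\sum_{j\notin S}a_{Sj}P_{S\cup j}$ in place of $A$ and $Q$. Lemma 3 gives $P_S\le P^0$.

The state $w_i$ has one block in $\mathbb R^n$ for each of the $2^{l-1}$ unordered pairs $\{S,\mathbf N\setminus S\}$. We denote this block by $w_i[S]=w_i[\mathbf N\setminus S]$. For $S\ni i$, the *share* of node $i$ is

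$$\xi_{i,S}=w_i[S\setminus\{i\}].$$

Exactly one set in each pair omits $i$, so the shares list every block of $w_i$ once. Put

$$\rho_i=\gamma\sum_j\gamma_{ij}(w_j-w_i),\qquad b_{i,S}=\gamma\Big(\sum_{k\in\mathbf N}\gamma_{ik}-\sum_{k\in S}\gamma_{ki}\Big).$$

The estimator is

$$\begin{aligned}\dot\xi_{i,S}={}&(A-P_SW_S)\xi_{i,S}+\tfrac1{|S|}Bu+\omega P_SC_i^\top(y_i-D_iu)\\&+\sum_{j\notin S}a_{Sj}(\xi_{i,S\cup j}-\xi_{i,S})+b_{i,S}\,w_i[S]+\rho_i[S],\\ \hat z_i={}&K_i\xi_{i,\{i\}}.\end{aligned} \tag{8}$$

It has the form (2), with order $n2^{l-1}$ and a block permutation matrix $M_i$. Let $E_w$ denote $E$ with $|x(0)|$ replaced by $|x(0)|+\sum_i|w_i(0)|$.

**Lemma 10.** *For every gain $\gamma(t)\ge0$, the sums $\hat x_S=\sum_{i\in S}\xi_{i,S}$ satisfy $(x-\hat x_S)^\top P_S^{-1}(x-\hat x_S)\le E_w$. In particular,*

$$|\hat z_i-z_i|^2\le\|K_iP_{\{i\}}K_i^\top\|\,E_w .$$

**Proof.** The terms $b_{i,S}$ cancel the contribution of the links inside $S$:

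$$\sum_{i\in S}\big(\rho_i[S]+b_{i,S}w_i[S]\big)=\gamma\sum_{i\in S}\sum_{j\in\mathbf N}\gamma_{ij}w_j[S]-\gamma\sum_{i,k\in S}\gamma_{ki}w_i[S]=\sum_{j\notin S}a_{Sj}\,\xi_{j,S\cup j}.$$

Also, $\xi_{j,S\cup j}+\sum_{i\in S}\xi_{i,S\cup j}=\hat x_{S\cup j}$ for $j\notin S$. Summing (8) over $i\in S$ therefore gives

$$\dot{\hat x}_S=(A-P_SW_S)\hat x_S+Bu+\omega P_S\sum_{i\in S}C_i^\top(y_i-D_iu)+(\Delta\hat x)_S.$$

Thus $e_S=x-\hat x_S$ obeys $\dot e_S=f_S(P_S,e_S)+(\Delta e)_S$. Put $V_S=e_S^\top P_S^{-1}e_S$ and $p=P_S^{-1}e_S$. By (5) and (7),

$$\dot V_S\le\dot E_w+\sum_{j\notin S}a_{Sj}\big(2p^\top e_{S\cup j}-p^\top P_{S\cup j}\,p-V_S\big)\le\dot E_w+(\Delta V)_S.$$

The last step uses $2p^\top e-p^\top Pp\le e^\top P^{-1}e$. Since $V_S(0)\le E_w(0)$, Lemma 3 yields $V_S\le E_w$. ∎

The next lemma compares the finitely many matrices $P_S$ with the continuum of filters (4).

**Lemma 11.** *Fix $i$, $t$ and $\sigma\in[0,t]^l$. For each $j$ with $\sigma_j>0$, let a journey from $(j,\sigma_j)$ to $(i,t)$ be given, and put*

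$$\varphi_j=\sum_h\exp\Big(-\int_{a_h}^{b_h}\gamma\,\gamma_{k_hk_{h-1}}\Big),$$

*where the sum runs over its hops. Let $\kappa_j$ satisfy $P_S(\sigma_j)\le\kappa_jP^\infty(\sigma_j)$ for all $S$. Then*

$$P_S(t)\le\Big(1+\sum_{j:\sigma_j>0}\kappa_j\varphi_j\Big)P^\sigma(t)\qquad\text{for all }S\ni i.$$

**Proof.** Let $\phi^j=(\phi^j_S)$ solve $\dot\phi^j=\Delta\phi^j$ on $[\sigma_j,t]$, starting from $1$ if $j\notin S$ and from $0$ if $j\in S$. Lemma 3 gives $0\le\phi_S^j\le1$.

**Step 1.** Put $c_S(r)=1+\sum_{j:0<\sigma_j\le r}\kappa_j\phi_S^j(r)$. We claim that, for $0\le r\le t$,

$$P_S(r)\le c_S(r)P^\sigma(r)\qquad\text{for all nonempty }S\supseteq S_\sigma(r). \tag{9}$$

This holds at $r=0$. Between consecutive points of $\{0,\sigma_1,\dots,\sigma_l,t\}$, the set $S_\sigma$ is constant and $\dot c=\Delta c$. For $S\supseteq S_\sigma$, the matrices $X_S=c_SP^\sigma$ then satisfy

$$\dot X_S-\mathcal R_S(X_S)-(\Delta X)_S=(c_S-1)Q+P^\sigma\big(c_S^2W_S-c_SW_{S_\sigma}\big)P^\sigma\ge0.$$

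So Lemma 3 propagates (9) across each such interval.

At a point $r=\sigma_j>0$, the functions $c_S$ can only jump upwards. A set $S$ that newly enters (9) at $r$ omits some $k$ with $\sigma_k=r$. For this set $c_S(r)\ge\kappa_k$, whence

$$P_S(r)\le\kappa_kP^\infty(r)\le c_S(r)P^\sigma(r).$$

This proves (9). Since $S_\sigma(t)=\emptyset$, it holds for all $S$ at time $t$.

**Step 2.** It remains to show that $\phi^j_S(t)\le\varphi_j$ for $S\ni i$. Put $m_k=\max_{S\ni k}\phi^j_S$. Comparison with constants in Lemma 3 shows that each $m_k$ is nonincreasing. In particular, $m_j=0$.

Consider a hop from $k$ to $k'$ on $[a,b]$, and let $g(r)=\exp(-\int_a^r\gamma\gamma_{k'k})$. For $S\ni k'$, define $\psi_S=m_k(a)$ if $k\in S$, and $\psi_S=m_k(a)+g$ otherwise. Then $\psi_S(a)\ge\phi_S^j(a)$. Moreover, $\dot\psi_S-(\Delta\psi)_S$ equals $0$ in the first case and $(a_{Sk}-\gamma\gamma_{k'k})g\ge0$ in the second. Lemma 3 gives $m_{k'}(b)\le m_k(a)+g(b)$. Applying this along the journey gives $m_i(t)\le\varphi_j$. ∎

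A *grid* is a set of times $0=t_0<t_1<\dots$ tending to infinity.

**Theorem 12.** *For every graph, grid $\mathbb T$ and $\varepsilon>0$, there is a locally bounded function $\gamma_0$ such that every gain $\gamma\ge\gamma_0$ gives*

$$P_{\{i\}}(t)\le(1+\varepsilon)P^{\tau_i(t')}(t)\qquad\text{for all }i\in\mathbf N,\ t'\in\mathbb T,\ t\ge t'.$$

*In particular, (8) satisfies $|\hat z_i-z_i|^2\le(1+\varepsilon)\pi_iE_w$ on $\mathbb T$. For a given $\delta$, one $\gamma_0$ serves for all $\delta$-switching graphs, and the design (7)–(8) with $\gamma=\gamma_0$ is nonanticipative on this family.*

**Proof.** It suffices to obtain the factor $(1+\varepsilon)^2$ for $\varepsilon<1$.

**Step 1: refining the grid.** Choose a grid $\{s_k\}\supseteq\mathbb T$ such that $\int_{s_k}^{s_{k+1}}\|W_j\|\,\|P^0\|\le\varepsilon/l$ for all $j$ and $k$. In the $\delta$-switching case, include the multiples of $\delta$. Lemma 4 gives $|x(r)|^2\le\|P^0(r)\|J_t^0$ for $r\le t$. Hence

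$$J_t^\tau\le(1+\varepsilon)J^\sigma_t \tag{10}$$

whenever $\sigma_j\le\tau_j\le t$ and each $[\sigma_j,\tau_j]$ lies in a single grid interval.

Also fix a nondecreasing function $\kappa\ge1$ with $P_S\le\kappa P^\infty$ for all $S$. The choice

$$\kappa(t)=\max_{r\le t}\|P^0(r)\|\,\|P^\infty(r)^{-1}\|$$

works for every graph and every gain.

**Step 2: choosing journeys.** There are finitely many pairs of nodes. So there is $\mu_k>0$ such that, whenever $(j,s_k)\leadsto(i,s_{k+1})$, some such journey has all its masses at least $\mu_k$. For every $\delta$-switching graph, $\mu_k=(s_{k+1}-s_k)/l$ works.

Take any journey between two grid times. Shrink each hop into a single grid interval, keeping its mass positive. Replace the part in each grid interval by a journey as above, and then delete closed subwalks. The result has the same endpoints and fewer than $l$ hops. Each hop lies in some $[s_k,s_{k+1}]$ and has mass at least $\mu_k$.

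**Step 3: the gain.** Define

$$\gamma_0(r)=\mu_k^{-1}\log\big(l^2\kappa(s_k)/\varepsilon\big),\qquad s_k\le r<s_{k+1}. \tag{11}$$

Fix $i$ and $t'\in\mathbb T$, and let $\tau=\tau_i(t')$. Let $\sigma_j$ be the largest $s_k$ with $(j,s_k)\leadsto(i,t')$, or $0$ if there is none. Then $\tau_j$ lies between $\sigma_j$ and the next grid point. By (10) and Lemma 4,

$$P^\sigma(t)\le(1+\varepsilon)P^\tau(t)\qquad\text{for }t\ge t'.$$

Apply Lemma 11 with $\kappa_j=\kappa(\sigma_j)$ and the journeys of Step 2. Since $\kappa$ is nondecreasing, each hop contributes at most $\varepsilon/(l^2\kappa_j)$ to $\varphi_j$. Thus $\sum_j\kappa_j\varphi_j\le\varepsilon$, and $P_{\{i\}}(t)\le(1+\varepsilon)P^\sigma(t)$.

For $\delta$-switching graphs, (11) does not depend on the graph, and (7) is integrated forward in time. The design is therefore nonanticipative. ∎

**Theorem 13.** *Consider system (1), an arbitrary graph, and positive continuous functions $\omega,\beta_1,\dots,\beta_l$. For every $\varepsilon>0$ there exists an estimator (2) such that all solutions satisfy*

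$$|\hat z_i(t)-z_i(t)|^2\le(1+\varepsilon)\beta_i(t)E_w(t),\qquad i\in\mathbf N,\ t\ge0,$$

*if, and only if, (1) is jointly partially detectable over the graph with bounds $\beta_i$. The estimator can be taken to be (8), of local order $n2^{l-1}$. For a given $\delta$, the design can be taken nonanticipative on the family of $\delta$-switching graphs that satisfy the condition.*

**Proof.** (⇒): With $w(0)=0$, the estimator is a scheme. Theorem 6 gives $\pi_i\le(1+\varepsilon)\beta_i$ for every $\varepsilon$. Hence $\pi_i\le\beta_i$, which is the required condition.

(⇐): Since $0\le P^\tau\le P^0$, equation (4) shows that the $P^\tau$ are locally Lipschitz, uniformly in $\tau$. The $K_i$ and $\beta_i$ are continuous, and $\beta_i>0$. So there is a grid $\{t_k\}$, independent of the graph, such that for all $i$, all $\tau$ and $t\in[t_k,t_{k+1}]$,

$$\|K_iP^\tau K_i^\top\|(t)\le\|K_iP^\tau K_i^\top\|(t_k)+\varepsilon\beta_i(t),\qquad \beta_i(t_k)\le(1+\varepsilon)\beta_i(t).$$

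For such $t$, Theorems 12 and 6 give

$$\|K_iP_{\{i\}}K_i^\top\|(t)\le(1+\varepsilon)\big(\pi_i(t_k)+\varepsilon\beta_i(t)\big)\le(1+\varepsilon)(1+2\varepsilon)\beta_i(t).$$

As $\varepsilon$ is arbitrary, Lemma 10 gives the bound. Nonanticipativity follows from Theorem 12. ∎

The gain (11) may grow with time. In the following uniform situation it can be constant, even if the state is not detectable.

**Proposition 14.** *Let $A,G,C_j$ be constant and $\omega=e^{2\alpha t}$. Let the graph be $\delta$-switching, and suppose that $(j,s)\leadsto(i,s+T)$ for all $i,j,s$, where $T$ is a multiple of $\delta$. If $\mathbb T$ is uniform with a step dividing $\delta$, then $\gamma_0$ in Theorem 12 can be chosen constant.*

**Proof.** There is a constant $c$, independent of $\sigma$ and $t$, such that

$$x(r)^\top W_j(r)x(r)\le cJ^\sigma_t\qquad\text{for }\sigma_j\le r\le\min\{t,\sigma_j+T+\delta\}. \tag{12}$$

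For $\sigma_j\le1$, this follows from $|x(r)|^2\le\|P^0(r)\|J^0_t$. For $\sigma_j>1$, apply the observability Gramian to the observable part of $(A,C_j)$. It bounds $|C_jx(r)|^2$ by a constant times

$$\int_{\sigma_j-1}^{\sigma_j}|C_jx|^2+\int_{\sigma_j-1}^r|d|^2.$$

Since $\omega$ varies by a bounded factor on this interval, (12) follows.

By (12), inequality (10) holds on a sufficiently fine uniform grid, so $\mu_k$ can be constant. It also follows that $P^\sigma(r)\le c'P^\infty(r)$ if all $\sigma_j\ge r-T-\delta$, where $c'=1+lc(T+\delta)$.

Let $\gamma\ge\gamma_1$ for a constant $\gamma_1$, and let $\bar\kappa$ be the least number with $P_S\le\bar\kappa P^\infty$ on $[0,t]$ for all $S$. For $r\le t$, take all $\sigma_j$ equal to the largest multiple of $\delta$ not exceeding $\max\{r-T,0\}$. If this is positive, Step 2 above supplies journeys from $(j,\sigma_j)$ to every $(i,r)$, with fewer than $l$ hops of mass at least $\delta/l$. Lemma 11 then yields

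$$\bar\kappa\le c'\big(1+l^2e^{-\gamma_1\delta/l}\,\bar\kappa\big).$$

For large $\gamma_1$, this gives $\bar\kappa\le2c'$ for every $t$. Now use $\kappa=2c'$ in (11), and take the maximum of the resulting constant and $\gamma_1$. ∎

The design is summarized below.

**Algorithm 1** (estimator of Theorem 13).

1. Choose the grid $\{t_k\}$ as in the proof of Theorem 13.
2. Refine it to $\{s_k\}$, and compute $\kappa$ and $\mu_k$ as in the proof of Theorem 12.
3. Set $\gamma=\gamma_0$ from (11).
4. Integrate (7) forward in time.
5. Run (8) at each node.

**Remark 15.** Suppose that $w(0)=0$, that $x(0)$ is standard normal, and that $d,v_j$ are white Gaussian noises of intensity $\omega^{-1}I$, all independent. The variance of a linear error functional then equals its squared norm with respect to $E$. By Lemma 10, $P_{\{i\}}$ bounds the error covariance at node $i$, while $P^{\tau_i(t)}(t)$ is the least covariance of any scheme. Theorem 12 thus also gives mean-square near-optimality on $\mathbb T$. All these statements concern the estimation errors; we do not claim internal stability of (8).

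## 6 Lower bounds on the estimator order

First consider the LTI plant

$$\dot x=d,\qquad y_j=2^{j/2}x+v_j,\qquad z_j=x\in\mathbb R^n,\qquad\omega=1, \tag{13}$$

together with the requirement, for $w(0)=0$, that

$$|\hat z_1(2)-z_1(2)|^2\le(1+\varepsilon)\pi_1(2)E(2). \tag{14}$$

By Theorem 12, a nonanticipative design of order $n2^{l-1}$ meets (14) on all $1$-switching graphs. The next theorem shows that this order is minimal for small $\varepsilon$. It also shows that no order independent of $\varepsilon$ suffices if a node does not know the history of remote links.

**Theorem 16.** *The following statements hold for the plant (13).*

1. *There is $\varepsilon>0$ such that every nonanticipative design of linear estimators (3) that meets (14) on all undirected $1$-switching graphs has $\dim w_1\ge n2^{l-1}$.*
2. *Let $l=3$, and fix $k$ distinct values $\sigma\in(0,1)$. Consider the $k$ graphs that link nodes $2,3$ on $[0,\sigma)$ and nodes $1,3$ on $[1,\infty)$. There is $\varepsilon>0$ such that every design that meets (14) on these graphs, and whose coefficients at node $1$ on $[0,1)$ do not depend on $\sigma$, has $\dim w_1\ge nk$.*

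**Proof.** For statement 1, use one graph for each $S\ni1$. It has no links before time $1$, and afterwards it is the complete graph on $S$. Then $\tau_{1j}(2)=2$ for $j\in S$, and $\tau_{1j}(2)=0$ otherwise. For statement 2, we have $\tau_1(2)=(2,\sigma,2)$. In both cases write $\tau=\tau_1(2)$.

**Step 1: the optimal filter.** Let $\lambda(r)^2=\sum_{j\in S_\tau(r)}2^j$, and let $\eta$ solve $\ddot\eta=\lambda^2\eta$ with $\eta(0)=\dot\eta(0)=1$. Substitution in (4) shows that $P^\tau=(\eta/\dot\eta)I$.

Suppose that $y_1=f$ is supported in $[0,1]$ and that the other outputs vanish. Then (4) returns

$$\hat x(2)=\mathcal Kf:=\frac{\sqrt2}{\dot\eta(2)}\int_0^1\eta f .$$

The functions $\eta$ belonging to different graphs are linearly independent on $(0,1)$. In statement 1 they are $\cosh\lambda r+\lambda^{-1}\sinh\lambda r$ with distinct $\lambda>0$. In statement 2, $\ddot\eta$ jumps exactly at $\sigma$. Hence the maps $\mathcal K$, stacked over the graphs, form a surjection from $L^2((0,1);\mathbb R^n)$ onto $\mathbb R^q$, with $q=n2^{l-1}$ or $q=nk$, respectively.

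**Step 2: closeness to the optimal filter.** Give the triples $(x(0),d,v)$ the Hilbert norm $E(2)^{1/2}$. Let $\mathcal N$ be the closed subspace on which the outputs accessible to node $1$ at time $2$ vanish. For a unit vector $a$, consider

$$\ell=a^\top(x(2)-\hat z_1(2)),\qquad \ell_*=a^\top(x(2)-\hat x(2)).$$

These functionals agree on $\mathcal N$. By Lemma 4, their restriction to $\mathcal N$ has squared norm $\pi_1(2)$, and $\|\ell_*\|^2\le\pi_1(2)$. So $\ell_*$ vanishes on $\mathcal N^\perp$. Since $\pi_1(2)\le\|P^0(2)\|=3$, requirement (14) gives

$$\|\ell-\ell_*\|^2=\|\ell\|^2-\pi_1(2)\le3\varepsilon .$$

Take $v_1=f$ and all other data zero. The map $f\mapsto\hat z_1(2)$ is then within $\sqrt{3\varepsilon}$ of $\mathcal K$ in operator norm. Surjectivity onto $\mathbb R^q$ is preserved under small perturbations, so for small $\varepsilon$ the stack of these maps is also onto.

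**Step 3: the dimension.** For these data, $w_j(1)=0$ for $j\ne1$, and all outputs vanish after time $1$. The stacked map therefore factors through $f\mapsto w_1(1)$, which is the same for all the graphs. Hence $\dim w_1\ge q$. ∎

For time-varying plants, exponential order is needed even when no optimality is demanded.

**Theorem 17.** *Let $l\ge3$, $h=\lfloor(l-1)/2\rfloor$, $\nu=\binom{l-1}{h}$ and $\omega=1$. There are a plant (1) with $n=3$ and bounded coefficients, and a family of undirected $1$-switching graphs, with the following properties.*

1. *The plant is jointly partially detectable over every graph of the family, with one common constant bound.*
2. *For every nonanticipative design of linear estimators with $\dim w_1<\nu$, there is a graph of the family on which no bound $|\hat z_1-z_1|^2\le cE$ with constant $c$ holds, even for $w(0)=0$.*

**Proof.** **Step 1: construction.** The signals $d$ and $y_j$ are scalar, and all coefficients vanish unless specified. Time is divided into epochs $g=1,2,\dots$. To *draw* $\alpha_k$ in epoch $g$ means to let $\dot x_2=d$ (for even $k$) or $\dot x_3=d$ (for odd $k$) during $g$ time units, and to call the final value of this coordinate $\alpha_k$. Every other action below lasts one time unit.

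An epoch starts with node $1$ measuring $x_1$. Then, for each $h$-element set $U=\{j_1,\dots,j_h\}\subseteq\{2,\dots,l\}$, the following round is performed, with $j_0=1$.

- Draw $\alpha_0$. Then let $\dot x_1=x_2$, while the nodes outside $U\cup\{1\}$ measure $x_2=\alpha_0$.
- For $k=0,\dots,h-1$, draw $\alpha_{k+1}$, and then let node $j_k$ measure $\alpha_k-\alpha_{k+1}=\pm(x_2-x_3)$.
- Let node $j_h$ measure $\alpha_h$.

In the last time unit of the epoch, node $1$ is linked to the nodes of some $h$-element set $V\subseteq\{2,\dots,l\}$. During this unit $z_1=\chi x_1$, where the hat function $\chi$ vanishes at the endpoints and equals $1$ at the midpoint $t_g$. There are no other links. The family consists of all choices of the sets $V$, one for each epoch.

**Step 2: detectability.** Each round increases $x_1$ by its value $\alpha_0$. If $U=V$, this value is the sum of the quantities measured by $j_0,\dots,j_h$. Otherwise a node of $V\setminus U$ measures it directly.

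So the final value of $x_1$ is a sum of at most $1+\nu(h+1)$ quantities measured by $V\cup\{1\}$ on distinct unit intervals. If the accessible outputs vanish, the square of each quantity equals the corresponding integral of $v_j^2$. By the Cauchy–Schwarz inequality, $|z_1|^2\le(1+\nu(h+1))E$. This proves statement 1.

**Step 3: the lower bound.** Fix the graph before epoch $g$. For each pair $(U,V)$, we define a solution with $v=0$ that vanishes before this epoch. All drawn values are zero, with these exceptions in round $U$:

- if $U=V$, then $\alpha_0=1$;
- if $U\ne V$, choose $k\ge1$ with $j_k\notin V$, and set $\alpha_1=\dots=\alpha_k=-1$.

Each draw moves a coordinate by at most $1$. Taking $d$ constant during each draw gives $E(t_g)\le\nu(h+1)/g$.

In both cases the nodes of $V$ see zero. Node $1$ sees the value $1$ during its measurement in round $U$, and zero otherwise. Moreover, $z_1(t_g)$ is $1$ if $U=V$ and $0$ if $U\neq V$.

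By nonanticipativity, the state of node $1$ at the start of the last time unit is a vector $\zeta_U$ independent of $V$. Hence $\hat z_1(t_g)=\Lambda_V\zeta_U$ for a row vector $\Lambda_V$ independent of $U$. The $\nu\times\nu$ matrix $[\Lambda_V\zeta_U]$ is singular, because $\dim w_1<\nu$. So one of its entries differs from that of the identity matrix by at least $1/\nu$. For this pair,

$$|\hat z_1(t_g)-z_1(t_g)|^2\ge\frac{g}{\nu^3(h+1)}\,E(t_g).$$

Choose this $V$ in epoch $g$ and continue inductively. The resulting graph proves statement 2. ∎

**Remark 18.** Local boundedness of the coefficients in Theorem 13 cannot be strengthened to boundedness. Let $\dot x=d\in\mathbb R$, $y_1=x+v_1$, $C_2=0$, $z_1=z_2=x$ and $\omega=1$. Let the only link be $1\to2$, with weight $1$ on the intervals $[k,k+1/k]$, $k\ge1$. Then $\pi_i\le2$.

Take zero initial states, $v=0$, and $d=T^{-1/2}$ on $[k,k+T]$ and zero elsewhere. This gives $E(k+T)=1$ and $z_2(k+T)=\sqrt T$. For a linear estimator with bounded coefficients, $\hat z_2(k+T)\to0$ as $k\to\infty$, since the link is active for a total time tending to zero. As $T$ is arbitrary, the error gain is infinite.

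## 7 Numerical illustration

**Example 19.** Let $l=2$, $\omega=1$, $B=0$, $D_i=0$, $G=I$ and

$$A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad C_1=K_1=K_2=\begin{bmatrix}1&0\end{bmatrix},\qquad C_2=\begin{bmatrix}\sqrt3&0\end{bmatrix}.$$

The only link is $2\to1$, which is switched on with weight $1$ at a time $T$ not known in advance. The state is not detectable, and the graph is never strongly connected.

The matrices $P_S$ are diagonal. With $g=\gamma\gamma_{12}$, their first entries start at $1$ and satisfy

$$\dot p_{12}=1-4p_{12}^2,\qquad \dot p_2=1-3p_2^2,\qquad \dot p_1=1-p_1^2+g(p_{12}-p_1).$$

Let $s_i$ be the first component of the share $\xi_{i,\{1,2\}}$. The relevant part of (8) is

$$\begin{aligned}\dot{\hat z}_1&=p_1(y_1-\hat z_1)+g(s_1+s_2-\hat z_1),&\qquad \dot s_1&=p_{12}(y_1-4s_1)+g\hat z_2,\\ \dot{\hat z}_2&=p_2(\sqrt3y_2-3\hat z_2),&\dot s_2&=p_{12}(\sqrt3y_2-4s_2)-g\hat z_2.\end{aligned}$$

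The sum $s_1+s_2$ obeys the centralized Kalman–Bucy filter at all times, including those before $T$.

Node $2$ attains its optimum $\pi_2=p_2$. Node $1$ attains $\pi_1=p_1=1$ until time $T$. After $T$ its optimum is $\pi_1=p_{12}\in[\frac12,1]$, and for constant $\gamma$ the equations give

$$0\le p_1(t)-\pi_1(t)\le\tfrac12e^{-\gamma(t-T)}+3/\gamma .$$

As $t\to\infty$, $p_1$ tends to the positive root of $p^2+\gamma p=1+\gamma/2$. This root is $0.6$ for $\gamma=6.4$ and $0.51$ for $\gamma=73.99$, against the optimal value $0.5$.

## 8 Conclusion

The existence theorem of Jaiswal, Berger and Tomar extends to time-varying plants, node-dependent functionals and arbitrary time-varying digraphs. With locally bounded time-varying coefficients, their estimator form also meets every attainable continuous error bound up to an arbitrarily small relative loss. The local order $n2^{l-1}$ used for this is minimal in the worst case among nonanticipative linear designs.

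The construction uses the history of the whole graph and possibly growing gains, and Section 6 shows that neither feature can be dropped in general. We have not determined the least order when the future of the graph is known, nor treated noisy links.
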